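\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bW}{\boldsymbol{W_2}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ls}{\Lambda_{\mathrm{slab}}}
\newcommand{\Lb}{\Lambda_{\mathrm{box}}}
\newcommand{\La}{\Lambda_{\mathrm{all}}}
\newcommand{\kLS}{\kappa^{\mathrm{LS}}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

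\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal convergence rates for the multi-species\\ gradient flow of entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carlier, Chizat and Laborde proved that a system of Fokker--Planck equations coupled by Schr\"odinger potentials converges to equilibrium at least at the log-Sobolev rate of the Gibbs measure $e^{-c/\eps}$. We determine how far this rate can be improved, for $\Cc^2$ costs on products of convex bodies. Up to powers of $\eps$, the best constant in their estimate is $e^{-\Lambda/\eps}$, where $\Lambda$ is the critical depth of $c$ computed over \emph{product sets} only. If a prefactor is allowed, the best rate is governed instead by the spectral gaps of the marginals. These two exponents and the log-Sobolev one satisfy no general relation besides their ordering. For a quadratic polynomial on the square, the three exponents are $0$, $1/9$ and $1/8$, and we exhibit solutions whose relaxation time is $e^{(1/9+o(1))/\eps}$. For translation-invariant costs on the torus, the underlying inequality holds with a dimension-free constant of order $\eps^2$, and this order is optimal.
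\end{abstract}
{\small\noindent\textbf{\textit{Keywords---}} Entropic optimal transport, Wasserstein gradient flows, log-Sobolev inequality, metastability.\\
\textbf{\textit{MSC Classification---}} 49Q22, 35B40, 39B62.}

\section{Introduction}\label{sec:intro}

The purpose of this paper is to find the best rate of convergence for the multi-species system introduced by Carlier, Chizat and Laborde in~\cite{CCL}. We begin with two species and defer the general case to Section~\ref{sec:multi}. Let $\Xx_1,\Xx_2\subset\RR^d$ be convex bodies (compact convex sets with nonempty interior), let $\Xx=\Xx_1\times\Xx_2$, $c\in\Cc^2(\Xx)$ and $\eps>0$. For a pair of probability measures $\bmu=(\mu_1,\mu_2)$, consider the energy
\begin{equation}\label{eq:F}
F_\eps(\bmu)\coloneqq\min_{\gamma\in\Pi(\bmu)}\int_\Xx c\,\d\gamma+\eps\int_\Xx\gamma\log\gamma ,
\end{equation}
where $\Pi(\bmu)$ is the set of couplings and the last term is $+\infty$ if $\gamma$ has no density. This is the entropic optimal transport cost plus $\eps$ times the entropies of the marginals. Its minimum $F_\eps^*$ is attained at the marginals $\mu_i^*$ of the Gibbs measure $\gamma^*\coloneqq Z^{-1}e^{-c/\eps}\d x$.

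\subsection{The multi-species flow and its rates}
The Wasserstein gradient flow of $F_\eps$ is the system
\begin{equation}\label{eq:flow}
\partial_t\mu_i=\nabla\cdot\big(\mu_i\nabla S_i(\bmu)\big)+\eps\Delta\mu_i
\end{equation}
with no-flux boundary conditions, where the $S_i(\bmu)$ are the Schr\"odinger potentials of $\bmu$. We are interested in estimates of the form
\begin{equation}\label{eq:decay}
F_\eps(\bmu^t)-F_\eps^*\le A\,e^{-\kappa t}\big(F_\eps(\bmu^0)-F_\eps^*\big)\quad\text{for all $t\ge0$ and all $\bmu^0$ of finite energy.}
\end{equation}
It is shown in~\cite[Prop.~4.5]{CCL} that Eq.~\eqref{eq:decay} holds with $A=1$ and with $\kappa$ equal to
\[
\kLS_\eps\coloneqq4\eps\inf_{w}\frac{\int|\nabla w|^2\d\gamma^*}{\Ent_{\gamma^*}(w^2)},
\]
which is the log-Sobolev rate of the Langevin diffusion in the potential $c$ on $\Xx$. Let $\kappa_\eps$ be the largest $\kappa$ for which Eq.~\eqref{eq:decay} holds with $A=1$. Let $\kappa_\eps^\infty$ be the supremum of those $\kappa$ for which it holds with some finite $A$, which may depend on $\eps$ and $\kappa$. Thus $\kLS_\eps\le\kappa_\eps\le\kappa^\infty_\eps$.

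\subsection{Main results in the two-species case}
For a set $U\subset\Xx$ other than $\emptyset$ and $\Xx$, with boundary $\partial U$ relative to $\Xx$, let
\[
\dep(U)\coloneqq\min_{\partial U}c-\max\Big\{\inf_Uc,\ \inf_{\Xx\setminus U}c\Big\}\ \ge0 .
\]
We take the supremum of $\dep(U)$ over three classes of sets:
\begin{itemize}
\item over \emph{slabs} $U_1\times\Xx_2$ and $\Xx_1\times U_2$, which defines $\Ls$;
\item over \emph{boxes} $U_1\times U_2$, with arbitrary $U_i\subset\Xx_i$, which defines $\Lb$;
\item over all sets, which defines the classical critical depth $\La$.
\end{itemize}
Each class corresponds to one of the three rates. The following statement summarizes Thm.~\ref{thm:box} and Thm.~\ref{thm:slab}; its last limit is classical.

\begin{theorem}\label{thm:intro}
For every $c\in\Cc^2(\Xx)$, as $\eps\to0$,
\[
-\eps\log\kappa_\eps^\infty\to\Ls,\qquad-\eps\log\kappa_\eps\to\Lb,\qquad-\eps\log\kLS_\eps\to\La .
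\]
\end{theorem}

Informally, boxes appear because the coupling is optimized again at each instant. Particles can exchange partners, so a set that traps pairs $(x_1,x_2)$ should be stable under such exchanges.

Every triple $0\le\Ls\le\Lb\le\La$ is realized by a smooth cost with $d=3$ (Prop.~\ref{prop:triples}). For costs $W(x_1-x_2)$ with $W$ radially nondecreasing outside a ball, on a large enough domain, one has $\Lb=0$ (Prop.~\ref{prop:interaction}). The rate $\kappa_\eps$ is then polynomial in $\eps$, however deep the wells of $W$ are.

The constant $\kappa_\eps$ is determined by the initial slope of the energy, so one may ask whether $\Lb$ can be observed over long times. The next example shows that it can, in a case where it differs from both other exponents.

\begin{theorem}\label{thm:example}
Let $\Xx_1=\Xx_2=[0,1]$ and $c(x,y)=\frac12(x+y)(1-x-y)$. Then
\[
\Ls=0,\qquad\Lb=\tfrac19,\qquad\La=\tfrac18 .
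\]
Let $\bmu^t$ solve Eq.~\eqref{eq:flow} with $\mu_1^0=\mu_2^0\propto e^{-x/\eps}$, and let $t_\eps=e^{\alpha/\eps}$ with $\alpha>0$. Then
\[
\lim_{\eps\to0}\big(F_\eps(\bmu^{t_\eps})-F_\eps^*\big)=
\begin{cases}1&\text{if }\alpha<1/9,\\0&\text{if }\alpha>1/9.\end{cases}
\]
\end{theorem}

This cost equals $\frac12|x-y|^2+V(x)+V(y)$ with $V(x)=x/2-x^2$. In this example Eq.~\eqref{eq:decay} holds with a rate $\kappa$ that is polynomial in $\eps$, but only with a prefactor $A$ that is doubly exponential in $1/\eps$. For a general cost, we do not claim that the relaxation time has exponent exactly $\Lb$; Thm.~\ref{thm:intro} gives only the upper bound.

\subsection{Discussion of prior work}
Several parts of~\cite{CCL} have been taken further. The Lipschitz constant of entropic maps was sharpened in~\cite{DNP}, and the flow of the Sinkhorn divergence is studied in~\cite{HL,Feng}. For the system~\eqref{eq:flow}, we know of no published rate better than $\kLS_\eps$, and of no matching obstruction. The general convergence results for mean-field Langevin dynamics~\cite{Chizat,NWS} also give sufficient conditions in terms of log-Sobolev inequalities. For a class of mean-field systems, the nonlinear inequality behind such estimates is related in~\cite{Monmarche} to log-Sobolev inequalities for the particle system. The projected Langevin dynamics of~\cite{CLP} is complementary to Eq.~\eqref{eq:flow}: there the marginals are fixed and the coupling evolves.

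The closest model for Thm.~\ref{thm:intro} is the theorem of Holley, Kusuoka and Stroock~\cite{HKS}, which identifies $\La$ as the exponent of the spectral gap of a Langevin diffusion. Sharp log-Sobolev asymptotics are given in~\cite{MS}. These results concern all test functions, whereas we need an inequality on the nonconvex cone of tensor products. Our proof combines two classical ideas, namely decomposition into level sets as in Cheeger's inequality, and Rothaus' lemma~\cite{Rothaus}. The additional observation is that the level sets can be taken factor by factor. The principle that linearization gives the long-time rate, which underlies Thm.~\ref{thm:slab}, is also classical.

Section~\ref{sec:multi} states the results for any number of species, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:examples} contains the examples and the proof of Thm.~\ref{thm:example}.

\section{The multi-marginal case}\label{sec:multi}

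\paragraph{Notation and assumptions}
Unless stated otherwise, $N\ge2$, the sets $\Xx_1,\dots,\Xx_N\subset\RR^d$ are convex bodies, $\Xx=\prod_i\Xx_i$, $n=Nd$ and $c\in\Cc^2(\Xx)$. A box is a set $\prod_iU_i$, and a slab is a box with $U_i=\Xx_i$ for all but one index. The other definitions of Section~\ref{sec:intro} are unchanged. The symbols $\Var$, $\Ent$ and $\|\cdot\|$ denote the variance, entropy and $L^2$ norm with respect to $\gamma^*$, and $\Dd(w)\coloneqq\|\nabla w\|^2$. We use the classes of product and additive functions
\[
\Ww\coloneqq\Big\{\prod_iu_i(x_i):\ 0\le u_i\in H^1(\Xx_i)\Big\},\qquad
\Aa\coloneqq\Big\{\sum_ih_i(x_i):\ h_i\in H^1(\Xx_i)\Big\}.
\]
Infima of quotients are taken over nonconstant functions. If $w\ge0$ and $\|w\|=1$, Jensen's inequality gives $\Ent(w^2)\ge-2\log\int w\,\d\gamma^*$, and therefore
\begin{equation}\label{eq:hellinger}
\Var(w)\le\|w-1\|^2=2\Big(1-\int w\,\d\gamma^*\Big)\le\Ent(w^2).
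\end{equation}

\subsection{A log-Sobolev inequality for product functions}
We use the following results of~\cite{CCL}. They are stated there for $\eps=1$; the general case follows by rescaling $c$ and time.
\begin{itemize}
\item[(a)] The optimal plan is $\gamma(\bmu)=e^{(\sum_iS_i(\bmu)-c)/\eps}\bigotimes_i\mu_i$, and it is the only coupling of this form. The potentials are as smooth as $c$, and $\nabla S_i(\bmu)(x_i)$ is the conditional expectation of $\nabla_{x_i}c$ given $x_i$. If $c\in\Cc^{k+1}$ with $k\ge1$, the map $S$ is Lipschitz from the product Wasserstein distance $\bW$ to $\Cc^k$ modulo constants (Prop.~2.2 and Cor.~2.4).
\item[(b)] The entropic transport cost is displacement semi-convex, with Wasserstein gradient $(\nabla S_i)_i$ (Thm.~4.1 and Prop.~4.2).
\item[(c)] The energy $F_\eps$ has a unique gradient flow in the sense of~\cite{AGS} from every initial datum. It solves Eq.~\eqref{eq:flow}. For data of finite energy (Prop.~4.5 and its proof),
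\[
F_\eps(\bmu^0)-F_\eps(\bmu^t)=\int_0^tI(\bmu^s)\,\d s,\qquad I(\bmu)\coloneqq\sum_i\int|\nabla S_i(\bmu)+\eps\nabla\log\mu_i|^2\d\mu_i .
\]
\end{itemize}
Write $\gamma(\bmu)=w^2\gamma^*$ with $w\ge0$. By (a), $w$ is a multiple of $\prod_i(\mu_ie^{S_i/\eps})^{1/2}$, so $w\in\Ww$ whenever $I(\bmu)<\infty$. As observed in~\cite{CCL},
\begin{equation}\label{eq:dictionary}
F_\eps(\bmu)-F_\eps^*=\eps\Ent(w^2),\qquad I(\bmu)=4\eps^2\Dd(w).
\end{equation}

\begin{proposition}\label{prop:var}
For every $\eps>0$,
\begin{equation}\label{eq:var}
\kappa_\eps=4\eps\inf_{w\in\Ww}\frac{\Dd(w)}{\Ent(w^2)},
\end{equation}
and the infimum may be restricted to smooth positive factors.
\end{proposition}

\begin{proof}
The inequality $\ge$ follows from (c), Eq.~\eqref{eq:dictionary} and Gronwall's lemma. Products of smooth positive factors are dense in $\Ww$ for the $H^1$ norm, and $w\mapsto\Ent(w^2)$ is continuous on $H^1$ by Sobolev embedding. This proves the last claim.

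Let $w$ be such a product with $\|w\|=1$, and let $\bmu^0$ be the marginals of $w^2\gamma^*$. They have positive $\Cc^2$ densities, and $\gamma(\bmu^0)=w^2\gamma^*$ by (a). Set $\delta(t)=F_\eps(\bmu^0)-F_\eps(\bmu^t)$. By (b) and the displacement convexity of the entropy,
\[
\delta(t)\le\big(I(\bmu^0)^{1/2}+o(1)\big)\bW(\bmu^0,\bmu^t)\qquad\text{as }t\to0 .
\]
Also $\bW(\bmu^0,\bmu^t)\le\int_0^tI(\bmu^s)^{1/2}\d s\le(t\delta(t))^{1/2}$. Hence $\delta(t)\le(I(\bmu^0)+o(1))t$. Comparing with Eq.~\eqref{eq:decay} for $A=1$ gives $\kappa_\eps\Ent(w^2)\le4\eps\Dd(w)$.
\end{proof}

\subsection{Main results: the optimal rates}

\begin{theorem}\label{thm:box}
There is $C>0$, depending only on $\Xx$ and $c$, such that for all small enough $\eps$,
\[
C^{-1}\eps^{2n+1}e^{-\Lb/\eps}\le\kappa_\eps\le C\eps^{-2n-1}e^{-\Lb/\eps}.
\]
The same bounds hold for $\kLS_\eps$ with $\La$ in place of $\Lb$.
\end{theorem}

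Two comments help to evaluate $\Lb$.
\begin{itemize}
\item If $c$ has a strict local minimizer which is not its only global minimizer, a small box around it has positive depth. Exponential smallness of $\kappa_\eps$ is then unavoidable.
\item The connected components of $\{c<\ell\}$ are relatively open. Consequently,
\begin{equation}\label{eq:components}
\min_{\partial U}c\ge\ell\iff\text{each component of $\{c<\ell\}$ lies in $U$ or in $\Xx\setminus U$.}
\end{equation}
The smallest such box containing a given point is obtained by repeating two operations: add the components that meet the current set, then take the product of the projections.
\end{itemize}

For the second rate, let $\lambda(\rho)\coloneqq\inf_h\int|\nabla h|^2\d\rho/\Var_\rho(h)$ be the spectral gap of a measure $\rho$, and let
\[
\lambda_\eps\coloneqq\inf_{h\in\Aa}\frac{\Dd(h)}{\Var(h)} .
\]

\begin{theorem}\label{thm:slab}
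For every $\eps>0$,
\[
\kappa_\eps^\infty=2\eps\lambda_\eps\qquad\text{and}\qquad\frac1N\min_i\lambda(\mu_i^*)\le\lambda_\eps\le\min_i\lambda(\mu_i^*).
\]
Moreover, $\log\kappa^\infty_\eps=-\Ls/\eps+O(\log(1/\eps))$ as $\eps\to0$.
\end{theorem}

For translation-invariant costs we can find the exact power of $\eps$. The natural domain is the torus $\TT^d=\RR^d/\mathbb Z^d$. As it is not covered by~\cite{CCL}, we take Eq.~\eqref{eq:var} as the definition of $\kappa_\eps$ there. Eq.~\eqref{eq:decay} then holds with $A=1$ and $\kappa=\kappa_\eps$ along any solution that satisfies the identity in (c).

\begin{theorem}\label{thm:torus}
Let $\Xx_i=\TT^d$, and let $c$ be continuous and of the form $W(x_2-x_1,\dots,x_N-x_1)$. Then, with $\osc c=\max c-\min c$, for all $d$ and all $\eps>0$,
\[
\kappa_\eps\ge\frac{\eps^2}{6N^3(\eps+\osc c)} .
\]
If $W$ has a strict local minimizer which is not global, then $\kappa_\eps=O(\eps^2)$ as $\eps\to0$.
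\end{theorem}

For comparison, the Holley--Stroock argument used in~\cite{CCL} gives a rate of order $\eps e^{-\osc c/\eps}$.

\section{Proofs}\label{sec:proofs}

The main step is a Poincar\'e inequality on $\Ww$. In the first two subsections we allow $N=1$ and only assume that $c$ is Lipschitz. We normalize $\min c=0$, so that $Z\le|\Xx|$. Constants $C$ depend only on $\Xx$ and $c$, and balls are taken relative to $\Xx$ or $\Xx_i$. By convexity, a relative ball of radius $r\le1$ contains a Euclidean ball of radius $r/C$.

\subsection{A Poincar\'e inequality for product functions}

\begin{lemma}\label{lem:poincare}
For small enough $\eps$,
\[
C^{-1}\eps^{2n-2}e^{-\Lb/\eps}\le\inf_{w\in\Ww}\frac{\Dd(w)}{\Var(w)}\le C\eps^{-2n-2}e^{-\Lb/\eps}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: discretization.} Partition each $\Xx_i$ into the Voronoi cells of a maximal $\eps$-separated set, breaking ties by a fixed order. The cell with center $z_i$ contains $B(z_i,\eps/2)$ and is contained in $B(z_i,\eps)$. The products $Q=\prod_iQ_i$ partition $\Xx$ into at most $C\eps^{-n}$ cells, each of volume comparable to $\eps^n$. Write $Q\sim Q'$ if the two cells differ in exactly one factor and their closures meet. For $f$ constant on cells, set
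\[
\Dd_0(f)\coloneqq\sum_Q\sum_{Q'\sim Q}\gamma^*(Q)\big(f(Q)-f(Q')\big)^2 .
\]

Let $w=\prod_iu_i\in\Ww$, and let $\bar w$ be obtained by taking its Lebesgue average on each cell. Then $\bar w=\prod_i\bar u_i$ is again a product. A cell $Q$ and its neighbors lie in the convex set $K_Q=\prod_iB(z_i,3\eps)$, on which the density of $\gamma^*$ varies by a factor at most $C$. The Poincar\'e inequality on convex sets~\cite{PW,Bebendorf}, whose constant is bounded by the squared diameter, gives for $Q'\sim Q$
\[
\int_Q(w-\bar w)^2\d\gamma^*+\gamma^*(Q)\big(\bar w(Q)-\bar w(Q')\big)^2\le C\eps^2\int_{K_Q}|\nabla w|^2\d\gamma^* .
\]
Each cell has at most $C$ neighbors, and each point lies in at most $C$ of the sets $K_Q$. Summing, we get
\begin{equation}\label{eq:discrete}
\|w-\bar w\|^2+\Dd_0(\bar w)\le C\eps^2\Dd(w).
\end{equation}

\emph{Step 2: indicators of boxes.} Let $U\neq\emptyset,\Xx$ be a box which is a union of cells, and let $p$ minimize $c$ on $\partial U$. The point $p$ belongs to the closure of a cell in $U$ and to the closure of a cell outside $U$. Changing one factor at a time, we find two such cells with $Q\sim Q'$. Therefore $\Dd_0(\one_U)\ge C^{-1}\eps^nZ^{-1}e^{-c(p)/\eps}$. On the other hand,
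\[
\Var(\one_U)\le\min\{\gamma^*(U),\gamma^*(\Xx\setminus U)\}\le|\Xx|\,Z^{-1}e^{-(c(p)-\dep(U))/\eps}.
\]
It follows that
\begin{equation}\label{eq:indicator}
\Var(\one_U)\le C\eps^{-n}e^{\Lb/\eps}\Dd_0(\one_U).
\end{equation}
This also holds trivially for $U=\Xx$.

\emph{Step 3: level sets of the factors.} Write each $\bar u_i$ as a nonnegative combination of the indicators of its superlevel sets, with one term for each value of $\bar u_i$. Expanding the product gives
\[
\bar w=\sum_{k=1}^Ka_k\one_{U^k},\qquad a_k\ge0,\quad K\le C\eps^{-n},
\]
where each $U^k$ is a box. Suppose that $Q\sim Q'$ differ in the factor $i$, with $\bar u_i(Q_i)\ge\bar u_i(Q_i')$. Then $\one_{U^k}(Q)\ge\one_{U^k}(Q')$ for \emph{every} $k$. The increments along an edge thus have a common sign, so that $\sum_ka_k^2\Dd_0(\one_{U^k})\le\Dd_0(\bar w)$. By Cauchy--Schwarz and Eq.~\eqref{eq:indicator},
\[
\Var(\bar w)\le K\sum_ka_k^2\Var(\one_{U^k})\le C\eps^{-2n}e^{\Lb/\eps}\Dd_0(\bar w).
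\]
Together with Eq.~\eqref{eq:discrete}, this proves the lower bound.

\emph{Step 4: the upper bound.} Suppose first that $\Lb>0$. Choose a box $U=\prod_iU_i$ with $\dep(U)\ge\Lb-\eps$. Put $\ell=\min_{\partial U}c$ and
\[
w(x)=\prod_i\big(1-\dist(x_i,U_i)/\eps\big)_+ .
\]
A point where $0<w<1$ is outside $U$ and within distance $\sqrt N\eps$ of $U$. By convexity it is within the same distance of $\partial U$. Hence $\Dd(w)\le C\eps^{-2}Z^{-1}e^{-\ell/\eps}$.

Let $p$ and $q$ minimize $c$ on the closures of $U$ and of $\Xx\setminus U$. One of the two values is $0$, so $c(p)+c(q)=\ell-\dep(U)$. Both points are at distance at least $\dep(U)/C$ from $\partial U$. For small $\eps$ we thus have $w=1$ on $B(p,\eps)$ and $w=0$ on $B(q,\eps)$, and
\[
\Var(w)\ge\gamma^*(B(p,\eps))\,\gamma^*(B(q,\eps))\ge C^{-1}\eps^{2n}Z^{-2}e^{-(\ell-\dep(U))/\eps}.
\]
The upper bound follows since $Z\le|\Xx|$.

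If $\Lb=0$, take for $w$ a nonnegative affine function of $x_1$ with unit gradient. The density of $\gamma^*$ is at least $1/C$ on a ball of radius $\eps/C$, so $\Var(w)\ge\eps^{n+2}/C$, which suffices.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:box}}

The upper bound follows from Prop.~\ref{prop:var}, Eq.~\eqref{eq:hellinger} and Lem.~\ref{lem:poincare}.

For the lower bound, let $v\in H^1(\Xx)$ with $\|v\|=1$ and set $g=v\sqrt{\gamma^*}$. The log-Sobolev inequality for the Lebesgue measure on $\Xx$ gives $\int g^2\log g^2\,\d x\le C+C\int|\nabla g|^2\d x$. Since $-\log\gamma^*\le C/\eps$ and $|\nabla\log\gamma^*|\le C/\eps$, we obtain by homogeneity
\[
\Ent(v^2)\le C\Dd(v)+C\eps^{-2}\|v\|^2\qquad\text{for all }v\in H^1(\Xx).
\]
Rothaus' lemma~\cite{Rothaus} states that $\Ent(w^2)\le\Ent(v^2)+2\|v\|^2$ for $v=w-\int w\,\d\gamma^*$. For $w\in\Ww$, Lem.~\ref{lem:poincare} now yields
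\[
\Ent(w^2)\le C\Dd(w)+C\eps^{-2}\Var(w)\le C\eps^{-2n}e^{\Lb/\eps}\Dd(w),
\]
and Prop.~\ref{prop:var} concludes. The statement on $\kLS_\eps$ follows by regarding $\Xx$ as a single factor, since every set is then a box and $w$ can be replaced by $|w|$.\qed

\subsection{Proof of Thm.~\ref{thm:slab}}

In Steps 1 and 2 below, $\eps$ is fixed, constants may depend on it, and $\lambda=\lambda_\eps$. We need the fact that a product function close to $1$ is almost additive.

\begin{lemma}\label{lem:expansion}
Fix $\eps>0$. If $w\in\Ww$, $\|w\|=1$ and $H=\Ent(w^2)$ is small enough, then $w=1+v+r$ with
\[
v\in\Aa,\qquad\|r\|\le CH,\qquad\|\nabla r\|\le C\sqrt H\,\|\nabla w\| .
\]
\end{lemma}

\begin{proof}
In this proof we use the normalized Lebesgue measures, which give equivalent norms. Write $w=a\prod_i(1+v_i)$, where $a$ is the mean of $w$ and each $v_i$ has mean zero. By Eq.~\eqref{eq:hellinger},
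\[
(a-1)^2+a^2\Big(\prod_i(1+\|v_i\|^2)-1\Big)=\|w-1\|^2\le CH .
\]
So $|a-1|$ and the $\|v_i\|$ are at most $C\sqrt H$. Take $v=a-1+a\sum_iv_i$. Then $r$ is $a$ times a sum of products of at least two distinct $v_i$, which gives $\|r\|\le CH$. Finally,
\[
\nabla_{x_i}r=a\nabla v_i\Big(\prod_{j\ne i}(1+v_j)-1\Big)\qquad\text{and}\qquad\|\nabla_{x_i}w\|\ge a\|\nabla v_i\| ,
\]
which gives the last estimate.
\end{proof}

Along the flow, write $\gamma(\bmu^t)=w_t^2\gamma^*$ and $H_t=\Ent(w_t^2)$, so that $\frac{\d}{\d t}H_t=-4\eps\Dd(w_t)$ for almost every $t$.

\medskip
\emph{Step 1: $\kappa^\infty_\eps\ge2\eps\lambda$.} Fix $0<\kappa<2\eps\lambda$, and $p\in(2,3]$ such that $H^1(\Xx)\subset L^p(\Xx)$. We claim that there are $0<h_1<h_2$ such that
\begin{equation}\label{eq:outside}
4\eps\Dd(w)\ge\kappa H\qquad\text{if }w\in\Ww,\ \|w\|=1,\ H=\Ent(w^2)\notin[h_1,h_2].
\end{equation}
For large $H$, this follows from Jensen's and Sobolev's inequalities:
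\[
H\le\frac2{p-2}\log\int w^p\d\gamma^*\le C+C\log(1+\Dd(w)).
\]
For small $H$, we may assume $\Dd(w)\le\lambda H/2$. We integrate the pointwise bound
\[
w^2\log w^2-w^2+1\le2(w-1)^2+C|w-1|^p .
\]
Using Eq.~\eqref{eq:hellinger} and Sobolev's inequality, we get $H\le2\Var(w)+CH^{p/2}$. Lem.~\ref{lem:expansion} and the definition of $\lambda$ give $\Var(w)^{1/2}\le(\Dd(w)/\lambda)^{1/2}+CH$. Thus $H\le2\Dd(w)/\lambda+o(H)$, which proves the claim.

Any solution spends a time at most $t_0=\kappa_\eps^{-1}\log(h_2/h_1)$ with $H_t\in[h_1,h_2]$. By Eq.~\eqref{eq:outside}, the estimate~\eqref{eq:decay} holds with $A=e^{\kappa t_0}$.

\medskip
\emph{Step 2: $\kappa^\infty_\eps\le2\eps\lambda$.} The space $\Aa$ is closed in $H^1(\Xx)$. By Rellich's theorem, $\lambda$ is attained at some $h\in\Aa$ of mean zero and norm one, and
\[
\int\nabla h\cdot\nabla v\,\d\gamma^*=\lambda\int hv\,\d\gamma^*\qquad\text{for all }v\in\Aa .
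\]
Fix $T,\delta>0$. Choose a smooth $g\in\Aa$, of mean zero and norm one, within distance $\delta$ of $h$ in $H^1$. Start the flow from $w_0=e^{\eta g}/\|e^{\eta g}\|$, with $\eta>0$ small, and set $m(t)=\int gw_t^2\d\gamma^*$. As $\eta\to0$,
\[
m(0)=2\eta+O_g(\eta^2),\qquad H_0=2\eta^2+O_g(\eta^3).
\]
Since $g$ is additive, $m(t)$ depends only on the marginals, and Eq.~\eqref{eq:flow} gives $m'=-2\eps\int w_t\nabla g\cdot\nabla w_t\,\d\gamma^*$. With $v_t$ from Lem.~\ref{lem:expansion},
\[
m=2\int gv_t\,\d\gamma^*+O_g(H_t),\qquad m'=-2\eps\int\nabla g\cdot\nabla v_t\,\d\gamma^*+O_g\big(H_t+\Dd(w_t)\big).
\]
The equation for $h$ then gives
\[
|m'+\eps\lambda m|\le C\delta\big(H_t+\Dd(w_t)\big)^{1/2}+O_g\big(H_t+\Dd(w_t)\big).
\]
Since $H_t\le H_0$ and $4\eps\int_0^T\Dd(w_t)\d t\le H_0$, we obtain
\[
m(T)\ge2\eta e^{-\eps\lambda T}-C_T\delta\eta-O_{g,T}(\eta^2).
\]
On the other hand, Eq.~\eqref{eq:hellinger} gives $m(T)\le2\|w_T-1\|+O_g(H_T)\le2\sqrt{H_T}+O_g(\eta^2)$. Let $\eta\to0$ and then $\delta\to0$. We find that Eq.~\eqref{eq:decay} implies $Ae^{-\kappa T}\ge\frac12e^{-2\eps\lambda T}$. As $T$ is arbitrary, $\kappa\le2\eps\lambda$.

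\medskip
\emph{Step 3: comparison with the marginals.} Functions of one variable give $\lambda_\eps\le\lambda(\mu_i^*)$. The inequality $\Var(\sum_ih_i)\le N\sum_i\Var(h_i)$ gives the lower bound on $\lambda_\eps$.

Let $c_i(x_i)$ be the minimum of $c$ over the other variables. This function is Lipschitz, and with $C$ now independent of $\eps\le1$,
\[
C^{-1}\eps^{n-d}e^{-c_i/\eps}\le Z\mu_i^*\le Ce^{-c_i/\eps}.
\]
So $\lambda(\mu_i^*)$ is within a factor $C\eps^{-n}$ of the spectral gap of the Gibbs measure of $c_i$. The latter is estimated by Lem.~\ref{lem:poincare} with one factor, since a bounded test function becomes nonnegative after adding a constant. Finally, the depth of $U_i$ for $c_i$ equals the depth of the slab over $U_i$ for $c$. This proves the last assertion.\qed

\subsection{Proof of Thm.~\ref{thm:torus}}

We use the Poincar\'e and log-Sobolev inequalities on $\TT^d$,
\[
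\Var_{\TT^d}(f)\le\frac1{4\pi^2}\int_{\TT^d}|\nabla f|^2,\qquad\Ent_{\TT^d}(f^2)\le\frac1{2\pi^2}\int_{\TT^d}|\nabla f|^2 ,
\]
which follow from the case $d=1$~\cite{Weissler} by tensorization. Let $w=\prod_iu_i$ have smooth positive factors. For $x\in\Xx$ and $a\in\TT^d$, write $x+a=(x_1+a,\dots,x_N+a)$ and set
\[
w_x(a)=w(x+a),\qquad M(x)=\int_{\TT^d}w_x^2\,\d a,\qquad D(x)=\int_{\TT^d}|\nabla w|^2(x+a)\,\d a .
\]
The next lemma compares two orbits of the translation group using the energy on only one of them. This is where the product structure matters.

\begin{lemma}\label{lem:orbits}
For all $x,x'\in\Xx$, we have $\big(\sqrt{M(x)}-\sqrt{M(x')}\big)_+^2\le KD(x)$, where $K=\frac54N^3$.
\end{lemma}

\begin{proof}
Norms are taken on $\TT^d$. After translating each factor, we may assume $x=0$. Put
\[
f=w_0,\qquad m=\int f,\qquad G=f\sum_i|\nabla\log u_i|,\qquad g=\frac{\|G\|_2}{2\pi}.
\]
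Then $g^2\le ND(0)/(4\pi^2)$, and $\|f-m\|_2\le g$ because $|\nabla f|\le G$.

Let $t_i$ be a median of $u_i$, and let $\theta_i$ be $\log(u_i/t_i)$ truncated to $[-1,1]$. Since $|\nabla(f\theta_i)|\le2G$, the function $f\theta_i$ is within $2g$ of a constant in $L^2$. Hence $m\theta_i$ is within $3g$ of a constant. A median minimizes the $L^1$ distance to constants, and $0$ is a median of $\theta_i$. Therefore
\[
\eta\coloneqq\sum_i\|\theta_i\|_1\le3Ng/m .
\]

Let $P=\prod_it_i$. For any $y\in\Xx$, both $w(y)/P$ and $P/w(y)$ are at least $(1-\sum_i|\theta_i(y_i)|)_+$. Indeed, no truncation is active when the sum is less than $1$. Integrating over the two orbits gives
\[
P\ge\int f\Big(1-\sum_i|\theta_i|\Big)_+\ge m(1-\eta)-g,\qquad\sqrt{M(x')}\ge\int w_{x'}\ge P(1-\eta).
\]
If $\eta\le1$, these imply $\sqrt{M(x')}\ge m-2m\eta-g$. If $\eta>1$, the same inequality is trivial. Since $m\ge\sqrt{M(0)}-g$, we get $\sqrt{M(0)}-\sqrt{M(x')}\le(6N+2)g\le7Ng$. It remains to note that $49/(4\pi^2)\le5/4$.
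\end{proof}

\emph{The lower bound.} Normalize $\|w\|=1$. Since $\gamma^*$ is invariant under $x\mapsto x+a$, we have $\int M\d\gamma^*=1$, $\int D\,\d\gamma^*=\Dd(w)$ and
\begin{equation}\label{eq:split}
\Ent(w^2)=\int\Ent_{\TT^d}(w_x^2)\,\d\gamma^*(x)+\int(M\log M-M+1)\,\d\gamma^* .
\end{equation}
In the first term, $\Ent_{\TT^d}(w_x^2)\le ND(x)/(2\pi^2)$.

Where $M\le4$, the second integrand is at most $(M-1)^2\le9(\sqrt M-1)^2$. By Lem.~\ref{lem:orbits},
\[
\int(\sqrt M-1)^2\d\gamma^*\le2\Var(\sqrt M)=2\iint\big(\sqrt{M(x)}-\sqrt{M(x')}\big)_+^2\d\gamma^*\d\gamma^*\le2K\Dd(w).
\]

Where $M(x)>4$, we apply Lem.~\ref{lem:orbits} with a point $x'$ such that $M(x')\le1$. This gives $M(x)\le4KD(x)$. Next we use $\gamma^*\ge e^{-\osc c/\eps}$, H\"older's inequality, and Jensen's inequality for the density $w_x^2/M(x)$:
\[
e^{\osc c/\eps}\ge\prod_i\int_{\TT^d}u_i^2\ge\Big(\int_{\TT^d}w_x^{2/N}\Big)^N\ge M(x)\exp\Big(-(N-1)\frac{\Ent_{\TT^d}(w_x^2)}{M(x)}\Big).
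\]
At such points, therefore, $M\log M\le4KD\osc c/\eps+(N-1)\Ent_{\TT^d}(w_x^2)$. Inserting these bounds in Eq.~\eqref{eq:split},
\[
\Ent(w^2)\le\Big(\frac{N^2}{2\pi^2}+18K+4K\frac{\osc c}\eps\Big)\Dd(w)\le24N^3\Big(1+\frac{\osc c}\eps\Big)\Dd(w).
\]
This is the stated lower bound on $\kappa_\eps$.

\medskip
\emph{The upper bound.} Write $z(x)=(x_i-x_1)_{i\ge2}$, and let $z^0=z(p)$ be the strict local minimizer. Let $O_s$ be the set of $x$ such that each component of $z(x)$ is within distance $s$ of the corresponding component of $z^0$. Choose $r$ so small that $W(z(x))>W(z^0)$ on $O_{2r}$ unless $z(x)=z^0$. Take smooth $u_i\ge0$ which are positive exactly on $B(p_i,r)$. Then $w$ is supported in $O_{2r}$, and with $C$ independent of $\eps$,
\[
\Dd(w)\le C\gamma^*(O_{2r}),\qquad\|w\|^2\ge C^{-1}\gamma^*(O_{r/2}).
\]
By Laplace's principle, the ratio of these two probabilities tends to $1$. By Jensen's inequality,
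\[
\frac{\Ent(w^2)}{\|w\|^2}\ge-\log\gamma^*(O_{2r})=\frac{W(z^0)-\min W+o(1)}\eps .
\]
Hence $\kappa_\eps=O(\eps^2)$.\qed

\section{Examples and metastability}\label{sec:examples}

In this section $N=2$, and the domains are again convex bodies.

\subsection{Separation of the three exponents}

\begin{proposition}\label{prop:interaction}
Let $c(x_1,x_2)=W(x_1-x_2)$ with $W\in\Cc^2(\RR^d)$, and let $r>0$. Assume that $t\mapsto W(tz)$ is nondecreasing on $[1,\infty)$ whenever $|z|=r$, and that $\Xx_1=\Xx_2$ contains a ball of radius $2r$. Then $\Lb=0$. In particular, $\kappa_\eps\ge\eps^{4d+1}/C$ for small $\eps$.
\end{proposition}

\begin{proof}
We may center the ball at the origin. Suppose that a box $U=U_1\times U_2$ has positive depth, and let $\ell=\min_{\partial U}c$. There are points $p\in U$ and $q\notin U$ at which $c<\ell$. Moving $p_2$ towards $p_1$ does not increase the cost while $|p_1-p_2|\ge r$. By Eq.~\eqref{eq:components}, we may thus assume $|p_1-p_2|\le r$, and likewise $|q_1-q_2|\le r$.

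The translates $(p_1+a,p_2+a)$ that lie in $\Xx$ form a convex set on which $c$ is constant. They therefore all belong to $U$. It follows that $U_1$ and $U_2$ both contain the closed ball of radius $r$ around the origin, so $(q_1-q_2,0)\in U$. But this point is a translate of $q$, so it lies outside $U$ by the same argument. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:triples}
Let $\Xx_1=\Xx_2=[0,1]^3$. For any $0\le a_1\le a_2\le a_3$, there is a smooth cost with $(\Ls,\Lb,\La)=(a_1,a_2,a_3)$.
\end{proposition}

\begin{proof}
We first choose three smooth costs $c^j:[0,1]^2\to[0,1]$. All their depths are at most $1$.
\begin{itemize}
\item Let $c^1(x,y)=\sin^2(\pi x)$. The slab $\{x<1/2\}$ has depth $1$, so the triple is $(1,1,1)$.
\item Let $c^2$ vanish on the diagonal and at the point $(0,1)$, and equal $1$ on the relative boundary of $[0,\frac14)\times(\frac34,1]$. This box has depth $1$, while the boundary of every slab meets the diagonal. The triple is $(0,1,1)$.
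\item Let $c^3(x,y)=W(x-y)$, with $W(\pm\frac18)=0$, $W(0)=1$ and $W(z)=1$ for $|z|\ge\frac14$. The set $\{x<y\}$ has depth $1$. By Prop.~\ref{prop:interaction}, the triple is $(0,0,1)$.
\end{itemize}
Set $c(x,y)=\sum_ja_jc^j(x^j,y^j)$, where $x^j,y^j$ are the coordinates. The Gibbs measure is a product over $j$. Freezing all but one pair $(x^j,y^j)$ in a product function $u_1(x)u_2(y)$ leaves a product function. By subadditivity of the entropy, the constant in Eq.~\eqref{eq:var} is thus at least the minimum of the constants for the three costs $a_jc^j$. Functions of a single pair show that equality holds. The constants $\kLS_\eps$ and $\lambda(\mu_i^*)$ tensorize in the same way. By Thm.~\ref{thm:box} and Thm.~\ref{thm:slab}, each exponent of $c$ is the maximum of the corresponding exponents of the $a_jc^j$.
\end{proof}

\subsection{A metastable solution: proof of Thm.~\ref{thm:example}}

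\emph{Step 1: the three depths.} The minimum of $c$ is $c(1,1)=-1$. The set $\{c<\ell\}$ is disconnected exactly when $0<\ell\le1/8$. Writing $\ell=\sigma(1-\sigma)/2$ with $0<\sigma\le1/2$, its components are
\[
K_-=\{x+y<\sigma\},\qquad K_+=\{x+y>1-\sigma\},
\]
and $\inf_{K_-}c=0$. By Eq.~\eqref{eq:components}, a set $U$ of positive depth with $\min_{\partial U}c=\ell$ separates $K_-$ from $K_+$, and its depth is $\ell$. This gives $\La=1/8$.

Both projections of $K_+$ are equal to $[0,1]$. So every nonempty slab meets $K_+$, and no box other than $\Xx$ contains it. Hence $\Ls=0$, and a box of positive depth contains $K_-$ and avoids $K_+$. Such a box contains $[0,\sigma)^2$, which forces $2\sigma\le1-\sigma$, that is $\ell\le1/9$. The box $[0,1/3)^2$ attains this value.

By Laplace's principle, $F_\eps^*=-\eps\log Z\to-1$. The product coupling gives $F_\eps(\bmu^0)\le o(1)$. Thus
\begin{equation}\label{eq:initial}
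F_\eps(\bmu^0)-F_\eps^*\le1+o(1),
\end{equation}
and the case $\alpha>1/9$ follows from Thm.~\ref{thm:box}. From now on, $\alpha<1/9$.

\medskip
\emph{Step 2: reduction to one equation.} By symmetry and uniqueness, $\mu_1^t=\mu_2^t\eqqcolon\mu^t$. The plan has a density of the form
\[
\gamma^t(x,y)=\beta^t(x)\beta^t(y)e^{xy/\eps}.
\]
Let $T_t(x)\in[0,1]$ be the conditional mean of $y$ given $x$. Its derivative in $x$ is the conditional variance divided by $\eps$, hence is nonnegative. By (a), Eq.~\eqref{eq:flow} reads
\[
\partial_t\mu=\Ll_t\mu\coloneqq\eps\mu''-v\mu'-v'\mu,\qquad v=x+T_t(x)-\tfrac12\in\big[-\tfrac12,\tfrac32\big],\qquad v'\ge1 .
\]
Since $I(\bmu^0)<\infty$ and $F_\eps$ is semi-convex, the flow is locally Lipschitz in time for $\bW$~\cite{AGS}. By (a), $v$ is then smooth in $x$, and $v$ and its $x$-derivatives are locally Lipschitz in $t$. By linear parabolic theory, $\mu$ is continuous on $[0,\infty)\times[0,1]$ and is a classical solution for $t>0$. We may therefore use the comparison principle.

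The distribution function $\Psi$ of $\mu$ solves $\partial_t\Psi=\eps\Psi''-v\Psi'$, with boundary values $0$ and $1$. The bounds on $v$ show that
\[
\frac{e^{2x/\eps}-1}{e^{2/\eps}-1}\le\Psi(t,x)\le\frac{1-e^{-x/\eps}}{1-e^{-1/\eps}} .
\]
Indeed, the left side is a subsolution, the right side is a supersolution, and the inequalities hold at $t=0$. Comparing derivatives at the endpoints, we get for $\eps\le1$
\begin{equation}\label{eq:boundary}
\mu^t(0)\le3/\eps,\qquad\mu^t(1)\le3/\eps .
\end{equation}

\medskip
\emph{Step 3: an upper bound on the density.} Choose $b<1/3$ close to $1/3$, and then $\theta>0$ small, so that the function
\[
B(x)\coloneqq\tfrac12(1-\theta)x(1-x)\qquad\text{satisfies}\qquad B(b)>\max\{\alpha,b^2\}.
\]
Let $\tau\in[0,t_\eps]$ be such that
\begin{equation}\label{eq:bootstrap}
T_t(b)\le\theta/6\qquad\text{for }0\le t<\tau .
\end{equation}
This holds trivially for $\tau=0$. We claim that for $t\le\tau$,
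\begin{equation}\label{eq:barrier}
\mu^t\le\bar\mu\coloneqq\frac3\eps\Big(e^{-B/\eps}+\frac1\eps e^{-B(b)/\eps}\Big).
\end{equation}
The inequality holds at $t=0$ because $B(x)\le x$, and at $x\in\{0,1\}$ by Eq.~\eqref{eq:boundary}. Since $-B''-v'\le0$, we have
\[
\Ll_te^{-B/\eps}\le\frac1\eps B'(B'+v)e^{-B/\eps}=\frac{1-\theta}\eps\Big(\frac12-x\Big)\Big(T_t(x)-\theta\Big(\frac12-x\Big)\Big)e^{-B/\eps}.
\]
The right side is nonpositive for $x\ge1/2$. It is also nonpositive for $x\le b$, by Eq.~\eqref{eq:bootstrap} and the monotonicity of $T_t$. On $[b,1/2]$ it is at most $\eps^{-1}e^{-B(b)/\eps}$. As $\Ll_t1=-v'\le-1$, we obtain $\Ll_t\bar\mu\le0$. The comparison principle proves Eq.~\eqref{eq:barrier}.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,b]$ and to $0$ on $[1/2,1]$. For $0<t\le\tau$,
\[
\Big|\frac\d{\d t}\int\chi\,\d\mu^t\Big|=\Big|\int(\eps\chi''+v\chi')\,\d\mu^t\Big|\le C\eps^{-2}e^{-B(b)/\eps}.
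\]
Since $\tau\le e^{\alpha/\eps}$ and $\alpha<B(b)$, this gives
\begin{equation}\label{eq:mass}
\mu^t([0,1/2])\ge1-o(1)\qquad\text{for }t\le\tau .
\end{equation}
Here and below, $o(1)$ refers to $\eps\to0$ and is uniform in $t$ and $\tau$.

\medskip
\emph{Step 4: closing the estimate.} We show that Eqs.~\eqref{eq:barrier} and~\eqref{eq:mass} imply $T_t(b)=o(1)$. Drop the index $t$ and let $m=\int_0^1\beta$. For fixed $\eta\in(0,b)$, the function $\bar\mu$ tends to $0$ uniformly on $[\eta,1/2]$. So for small $\eps$,
\[
\tfrac12\le\mu([0,\eta])\le e^{\eta/\eps}m^2 .
\]
As $\eta$ is arbitrary, $m\ge e^{-o(1)/\eps}$.

Let $J=[y,y+\eps]\cap[0,1]$ and $B_*=\min\{B,B(b)\}$. The form of $\gamma$ and Eq.~\eqref{eq:barrier} give, uniformly in $y\in[0,1]$,
\[
\max\Big\{m\int_J\beta,\ e^{y^2/\eps}\Big(\int_J\beta\Big)^2\Big\}\le\mu(J)\le e^{-(B_*(y)-o(1))/\eps}.
\]
Consequently,
\[
\int_J\beta\le e^{-(R(y)-o(1))/\eps},\qquad R(y)\coloneqq\max\Big\{B_*(y),\ \frac{y^2+B_*(y)}2\Big\}.
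\]
The continuous function $R$ satisfies $R(y)>by$ on $(0,1]$:
\begin{itemize}
\item for $y\le b$, because $B(y)/y\ge B(b)/b>b$;
\item for $b\le y\le1-b$, because $y^2+B(b)>y^2+b^2\ge2by$;
\item for $y\ge1-b$, because $B_*\ge0$ and $y>2b$.
\end{itemize}
Covering $[\eta,1]$ by $O(1/\eps)$ intervals $J$, we obtain
\[
T(b)=\frac{\int_0^1ye^{by/\eps}\beta(y)\,\d y}{\int_0^1e^{by/\eps}\beta(y)\,\d y}\le\eta+\frac1m\int_\eta^1e^{by/\eps}\beta(y)\,\d y=\eta+o(1).
\]
As $\eta$ is arbitrary, $T(b)=o(1)$.

For small $\eps$, Eq.~\eqref{eq:bootstrap} therefore implies $T_t(b)\le\theta/12$ on all of $[0,\tau]$. Since $T_t(b)$ is continuous in $t$, the largest admissible $\tau$ is $t_\eps$. By Eq.~\eqref{eq:mass}, the plan $\gamma^{t_\eps}$ gives mass $1-o(1)$ to $[0,1/2]^2$, where $c\ge0$. The entropy term in Eq.~\eqref{eq:F} is nonnegative on the unit square, so $F_\eps(\bmu^{t_\eps})\ge-o(1)$. Together with Eq.~\eqref{eq:initial} and the monotonicity of the energy, this proves that $F_\eps(\bmu^{t_\eps})-F_\eps^*\to1$.\qed

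\end{document}
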